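# The Exact Trade-off between Competitive Ratio and Prediction Error in Online Optimization with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives the best possible error-dependent guarantees for online convex optimization with structured memory. Shi, Lin, Chung, Yue and Wierman bounded the cost of their algorithm by a multiple of the offline optimum plus a multiple of the squared prediction error. For every memory structure, every range of curvatures and every ratio larger than one, we determine the smallest error coefficient that an online algorithm can guarantee. The optimal curve has three explicit branches. We also give a simple algorithm that needs no target ratio and is within a factor 9 of the worst-case curve wherever that curve is nonnegative. The upper bounds carry over to online control with predicted disturbances.

## 1 Introduction

This paper concerns Online Convex Optimization (OCO) with *structured memory*, a model introduced by Shi, Lin, Chung, Yue and Wierman [1]. A learner pays a hitting cost, whose minimizer $v_t$ it can only estimate, and a switching cost that involves its last $p$ decisions. The model contains Smoothed OCO (SOCO) with quadratic switching costs [2] and a class of linear control problems. The main theorem of [1] gives the algorithm Optimistic ROBD (Regularized Online Balanced Descent) a guarantee of the form
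$$\mathrm{cost}(ALG)\le \gamma\,\mathrm{cost}(OPT)+\kappa E,\qquad E=\tfrac12\sum_{t=1}^T\|v_t-\tilde v_t\|^2, \tag{1}$$
where $\tilde v_t$ is the estimate of $v_t$. It leaves open which pairs $(\gamma,\kappa)$ are possible.

Later work falls into two groups. The first studies the competitive ratio alone. It covers delay and nonlinear switching costs [3], gradient feedback [4] and weaker curvature assumptions [5], and it identifies the optimal ratio for linear systems with known quadratic costs [6, 7]. The second keeps an additive term but treats quadratic costs. Yu et al. [8] and Li et al. [9] bound the effect of prediction errors on specific controllers. Closest in spirit, Liu and Seiler [10] compute a Pareto front between a multiplicative factor and an additive multiple of the disturbance energy for time-invariant linear-quadratic systems. To our knowledge, the optimal trade-off in (1) has not been determined even for SOCO.

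**Main contributions.** First, we characterize all achievable pairs $(\gamma,\kappa)$ with $\gamma>1$, separately for each switching cost and each dimension. The upper and lower bounds agree exactly. Second, we express the worst case in closed form in the parameters $m,l,\alpha$ of [1], and we find the optimal dimension-free constant when errors are measured by the diameters of the estimation sets. Third, since the exact algorithm takes $\gamma$ as an input, we give a variant of Optimistic ROBD that is within a factor 9 of the whole nonnegative part of the worst-case curve at once. Finally, we apply the results to control.

## 2 Background and model

This section recalls the model and the earlier guarantee, and then defines the two matrices that govern the answer. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_M^2=x^\top Mx$.

### 2.1 OCO with structured memory

Fix $0<m\le l$, matrices $C_1,\dots,C_p\in\mathbb R^{d\times d}$ and initial decisions $y_0,\dots,y_{1-p}$. Round $t$ runs as follows.

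1. The learner receives a *shape* $h_t:\mathbb R^d\to[0,\infty)$ and a nonempty closed convex set $\Omega_t$. The shape is $m$-strongly convex, $l$-smooth and minimized at $0$.
2. The learner outputs a decision $y_t\in\mathbb R^d$ and an estimate $\tilde v_t\in\Omega_t$.
3. A point $v_t\in\Omega_t$ is revealed, and the learner pays $f_t(y_t)+\frac12\|u_t\|^2$, where
$$f_t(y)=h_t(y-v_t),\qquad u_t=y_t-\sum_{i=1}^pC_iy_{t-i}.$$

The least total cost in hindsight is $\mathrm{cost}(OPT)$. SOCO is the case $p=1$, $C_1=I$.

### 2.2 Error-dependent guarantees

Call a pair of real numbers $(\gamma,\kappa)$ *achievable* if some deterministic online algorithm satisfies (1) on every instance. As in [1], $\kappa$ may be negative.

Let $\alpha=\sum_i\|C_i\|$. For $\lambda,\eta>0$ such that the denominators below are positive, the proof of [1, Theorem 2] shows that Optimistic ROBD achieves
$$\gamma=(1+\eta)\max\Big\{\frac1\lambda,\frac{\lambda+m}{(1-\alpha^2)\lambda+m}\Big\},\qquad \kappa=(1+\eta)\Big(\frac{l}{1+\eta-\lambda}+\frac{4\alpha^2}{\eta}-\frac m{\lambda+m}\Big). \tag{2}$$

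The statement printed in [1] has $\lambda$ in place of the leading factor $1+\eta$ in $\kappa$. Near the end of their proof, an inequality is multiplied by $(1+\eta)/\lambda$, and this factor is omitted from the error term. The correction is needed. For $C_i=0$, $m=l=100$, $\lambda=1$ and $\eta=10$, the printed pair has $\gamma=11$ and $\kappa<10$, whereas Theorem 1 below forces $\kappa>89$. We therefore compare with (2).

### 2.3 Past and future costs

Define the *state* $x_t=(y_t,\dots,y_{t-p+1})\in\mathbb R^{pd}$. Then $x_t=Ax_{t-1}+Bu_t$ and $y_t=B^\top x_t$, where $A$ is the block companion matrix of $C_1,\dots,C_p$ and $B=(I,0,\dots,0)^\top$. Define positive semidefinite matrices by
$$\|x\|_S^2=\inf\Big\{\sum_{t\le0}\|u_t\|^2+m\sum_{t<0}\|y_t\|^2\Big\},\qquad \|x\|_{P_k}^2=\min\sum_{t=1}^k\big(\|u_t\|^2+l\|y_t\|^2\big).$$
The infimum is over finitely supported sequences $(y_t)_{t\le0}$ that end in the state $x$. The minimum is over continuations from the state $x$.

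Put $P=\lim_kP_k$ and $S_+=S+mBB^\top$. Thus $S$ measures how cheaply the offline solution can drift away while the costs are flat. The matrix $P$ measures how expensive it is to catch up when they are steep.

## 3 Optimal algorithms for inexact predictions

The algorithm depends on whether a target ratio $\gamma$ is specified in advance. We treat the two cases separately.

### 3.1 Case 1: the target ratio is given

For $\gamma>1$, the memory structure enters only through the number
$$a(\gamma)=\sup\Big\{a\in\mathbb R:\ S-\frac{P}{\gamma-1}\succeq aBB^\top\Big\}\in[-\infty,1].$$
Write $\mu(a,q)=aq/(a+q)$, and define
$$K(\gamma,a)=\begin{cases}+\infty,& a\le-m,\\ l-\gamma\,\mu(a,m),&-m<a\le0,\\ l-\gamma\,\mu(a,l),&0<a<\frac l{\gamma-1},\\ m-\gamma\,\mu\big(a-\frac{l-m}{\gamma-1},\,m\big),& a\ge\frac l{\gamma-1}.\end{cases}$$
We call the finite cases branches 1, 2 and 3. On $a>-m$, the function $K(\gamma,\cdot)$ is continuous and strictly decreasing. It tends to $\infty$ as $a\downarrow-m$ and vanishes at $a=l/(\gamma-1)$.

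**Theorem 1 (Main result).** *Fix $0<m\le l$, any $C_1,\dots,C_p$, and $\gamma>1$. The pair $(\gamma,\kappa)$ is achievable if and only if*
$$\kappa\ \ge\ \kappa^*(\gamma):=K(\gamma,a(\gamma)).$$
*When $\kappa^*(\gamma)$ is finite, Algorithm 1 achieves it. If moreover $\kappa^*(\gamma)\ge0$, the algorithm satisfies (1) for arbitrary externally supplied estimates $\tilde v_t$ and does not use the sets $\Omega_t$.*

From now on, $\beta=\gamma/(\gamma-1)$.

> **Algorithm 1: Minimax Work Function.** Set $\kappa=\kappa^*(\gamma)$ and $V_0(x)=\frac12\|x-x_0\|_{S_+}^2$. In round $t$:
>
> 1. Let $V_t^-(x)=\min\{V_{t-1}(x')+\frac12\|u'\|^2: Ax'+Bu'=x\}$.
> 2. Let $U_t=\mathbb R^d$ if $\kappa\ge0$, and $U_t=\Omega_t$ otherwise. With $x(u)=Ax_{t-1}+Bu$ and $y(u)=B^\top x(u)$, define
> $$G_t(u,\tilde v)=\tfrac12\|u\|^2+\sup_{x\in\mathbb R^{pd},\,v\in U_t}\Big\{h_t(y(u)-v)-\gamma h_t(B^\top x-v)-\gamma V_t^-(x)+\tfrac\beta2\|x(u)-x\|_P^2-\tfrac\kappa2\|v-\tilde v\|^2\Big\}.$$
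> 3. If $\kappa\ge0$, take any estimate $\tilde v_t$ and let $u_t$ minimize $G_t(\cdot,\tilde v_t)$. If $\kappa<0$, let $(u_t,\tilde v_t)$ minimize $G_t$ over $\mathbb R^d\times\Omega_t$. Play $y_t=y(u_t)$.
> 4. After seeing $v_t$, set $V_t(x)=V_t^-(x)+f_t(B^\top x)$.

Appendices B and C prove Theorem 1. Appendix G shows that each decision can be obtained from a convex–concave saddle problem in $O(pd)$ variables.

The design borrows work functions [11], information states and the coupling of past and future costs from $H_\infty$ control [12], and the derivation of algorithms from one-round minimax problems [13]. The lower bound starts from the long quiet prefix used in [1, 2]. The new ingredients are a sharp saddle-shaped majorant of $h(r)-\gamma h(s)$ (Lemma 3) and shapes for which it is tight (Lemma 4).

To compare with (2), we next keep only the parameter $\alpha>0$. Let $\sigma$ and $R$ be the positive solutions of
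$$\sigma=\frac{\sigma+m}{\sigma+m+\alpha^2},\qquad R=l+\frac{\alpha^2R}{1+R}. \tag{3}$$

**Theorem 2.** *If $\sum_i\|C_i\|\le\alpha$, then for all $\gamma>1$,*
$$\kappa^*(\gamma)\le\bar\kappa(\gamma):=K\Big(\gamma,\ \sigma-\frac{R-l}{\gamma-1}\Big),$$
*with equality when $p=1$ and $C_1=\alpha I$.*

Appendix D contains the proof. The curve $\bar\kappa$ is finite exactly for $\gamma>\gamma_0$ and crosses zero at $\gamma_\infty$, where
$$\gamma_0=1+\frac{R-l}{\sigma+m},\qquad\gamma_\infty=1+\frac R\sigma .$$

Every ratio in (2) exceeds $1/\sigma=1+\alpha^2/(\sigma+m)$, which exceeds $\gamma_0$. So Theorem 2 covers ratios that (2) cannot reach, and the gap can be unbounded. For SOCO with $m=l$, the pair $(2,l)$ lies on the optimal curve, while (2) requires $\gamma\ge m^{-1/2}$.

In fact no pair in (2) is optimal when $\alpha>0$. The proof of [1, Lemma 5] gives the constant $1+\lambda/(\lambda+m)$ in place of $2$, so a smaller $\kappa$ is achievable. When $\kappa^*(\gamma)\ge0$, Algorithm 1 can use the estimates of Optimistic ROBD, and the two bounds then involve the same $E$.

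Often the only available measure of accuracy is the diameter $\epsilon_t$ of $\Omega_t$. The same curve gives the optimal constant for this measure (Appendix F).

**Corollary 1.** *Suppose $0<\kappa^*(\gamma)<\infty$. With suitable estimates, Algorithm 1 satisfies*
$$\mathrm{cost}(ALG)\le\gamma\,\mathrm{cost}(OPT)+\frac{\kappa^*(\gamma)}4\sum_t\epsilon_t^2 .$$
*The structures $(I_N\otimes C_i)_i$, $N\ge1$, all have the same $\kappa^*$, and no smaller constant is possible for all of them.*

### 3.2 Case 2: no target ratio is given

Optimistic ROBD satisfies (2) for all $\eta$ at once, whereas Algorithm 1 is tuned to one $\gamma$. We recover this feature, at the price of an absolute constant, by running the algorithm of [1] on *flattened* shapes
$$h_t^\flat(z)=\frac m2\|z\|^2+\frac1{\gamma_0}\Big(h_t(z)-\frac m2\|z\|^2\Big).$$
The optimistic estimate and the auxiliary sequence $\hat y$ below are ideas of [1].

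> **Algorithm 2: Flattened Optimistic ROBD.** Set $\hat y_t=y_t$ for $t\le0$. In round $t$:
>
> 1. Let $\Psi_t(v)=\min_y\big\{h_t^\flat(y-v)+\frac\sigma2\|y-\sum_iC_i\hat y_{t-i}\|^2\big\}$, with minimizer $Y_t(v)$.
> 2. Let $\tilde v_t$ minimize $\Psi_t$ over $\Omega_t$, and play $y_t=Y_t(\tilde v_t)$.
> 3. After seeing $v_t$, set $\hat y_t=Y_t(v_t)$.

**Theorem 3.** *If $\sum_i\|C_i\|\le\alpha$, Algorithm 2 satisfies*
$$\sqrt{\mathrm{cost}(ALG)}\le\sqrt{\gamma_0\,\mathrm{cost}(OPT)}+2\sqrt{R\min\{E,\ \mathrm{cost}(OPT)/\sigma\}} .$$
*Consequently, $\mathrm{cost}(ALG)\le9\big(\gamma\,\mathrm{cost}(OPT)+\bar\kappa(\gamma)E\big)$ for all $\gamma\in(\gamma_0,\gamma_\infty]$ simultaneously.*

Appendix E contains the proof. As $E/\mathrm{cost}(OPT)\to0$, the first bound tends to the ratio $\gamma_0$ with no loss in the constant.

## 4 Application to competitive online control

### 4.1 Control setting

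An Input-Disturbed Squared Regulator (IDSR) [1] has dynamics $\mathsf x_{t+1}=\mathsf A\mathsf x_t+\mathsf B(u_t+w_t)$ in controllable canonical form, with $\mathsf x_0=0$. Its stage cost is $\frac{q_t}2\|\mathsf x_t\|^2+\frac12\|u_t\|^2$. The weights $q_t>0$ are known $p$ steps ahead, where $p$ is the controllability index.

Theorem 3 of [1] reduces this problem to OCO with structured memory and preserves both online and offline costs. The resulting shapes are quadratic, with curvatures in an interval $[q_{\min},q_{\max}]$ determined by the weights. The minimizer $v_t$ equals $-w_t$ plus a vector known before round $t$. Estimates of $w_t$ and of $v_t$ therefore have the same error.

### 4.2 Competitive policy

Quadratic shapes have their own optimal curve (Appendix F).

**Proposition 1.** *If all shapes are quadratic, Theorem 1 holds with $\kappa^*(\gamma)$ replaced by*
$$\kappa^{\mathrm q}(\gamma)=\max_{q\in\{m,l\}}\big\{q-\gamma\,\mu(a(\gamma),q)\big\}$$
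*when $a(\gamma)>-m$, and by $+\infty$ otherwise.*

If $m<l$ and $-m<a(\gamma)<0$, then $\kappa^{\mathrm q}(\gamma)<\kappa^*(\gamma)$. Non-quadratic costs are thus strictly harder, so quadratic instances alone cannot yield the lower bound of Theorem 1. Combining Proposition 1 with the reduction gives the following policy.

**Corollary 2.** *In an IDSR, let $m=q_{\min}$ and $l=q_{\max}$ be known, and suppose $0\le\kappa^{\mathrm q}(\gamma)<\infty$. There is an online controller that, given arbitrary estimates $\tilde w_t$, satisfies*
$$\mathrm{cost}(ALG)\le\gamma\,\mathrm{cost}(OPT)+\frac{\kappa^{\mathrm q}(\gamma)}2\sum_t\|w_t-\tilde w_t\|^2 .$$

### 4.3 Numerical comparison

The scalar example of [1] has $\mathsf A=2$, $\mathsf B=1$ and $q_t=8$. Hence $m=l=8$, $\alpha=2$, $\gamma_0\approx1.42$ and $\gamma_\infty\approx18.07$. The table evaluates (2) at $\lambda=\sigma$, the value that minimizes its ratio for fixed $\eta$.

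| Ratio $\gamma$ | 2 | 4 | 10 | 20 |
|---|---|---|---|---|
| $\kappa$ from (2) | 74.1 | 33.3 | 21.3 | 13.1 |
| Optimal $\kappa^*(\gamma)$ | 17.6 | 10.3 | 5.3 | −1.2 |

## 5 Concluding remarks

We have identified every achievable guarantee of the form (1) with $\gamma>1$. Two questions remain. The first is how closely a single algorithm can follow the whole curve; we do not claim that the factor 9 is optimal. The second is what replaces the curve when inexact predictions are available several rounds ahead.

# Appendices

## A Preliminaries

The matrix $S$ is a decreasing limit of finite-horizon quadratic forms. The matrices $P_k$ increase, and they are bounded because one may take $y_t=0$ for all $t\ge1$. Appending one step to a past sequence gives
$$\|Ax+Bu\|_S^2\le\|x\|_{S_+}^2+\|u\|^2. \tag{4}$$
Passing to the limit in the dynamic programming recursion for $P_k$ gives
$$\|x\|_P^2=\min_u\big\{\|u\|^2+l\|B^\top(Ax+Bu)\|^2+\|Ax+Bu\|_P^2\big\}. \tag{5}$$
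We also use $S_+\succeq mI$ and the identity $\beta^2-\gamma(\beta-1)^2=\beta$.

**Lemma 1.** *(a) If $q>0$ and $a>-q$, then $q\|s\|^2+a\|r-s\|^2\ge\mu(a,q)\|r\|^2$, with equality at $s=\frac a{a+q}r$.*

*(b) If $\phi\ge0$ is convex and $L$-smooth, then $\phi(s)\ge\frac1{2L}\|\nabla\phi(s)\|^2$ and*
$$\phi(s)\ge\phi(r)+\langle\nabla\phi(r),s-r\rangle+\tfrac1{2L}\|\nabla\phi(s)-\nabla\phi(r)\|^2.$$

*(c) For such $\phi$ and any $\gamma>1$, we have $\phi(r)-\gamma\phi(s)\le\frac{\beta L}2\|r-s\|^2$.*

Part (a) follows by completing the square, (b) is standard [14, Theorem 2.1.5], and (c) is [1, Lemma 4]. If $L=0$, then $\phi$ is constant and we read the gradient terms as zero.

For every shape $h$, the function $h-\frac m2\|\cdot\|^2$ is nonnegative, convex and $(l-m)$-smooth. We also use the standard fact that a convex function is $L$-smooth exactly when its Fenchel conjugate is $1/L$-strongly convex.

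**Lemma 2.** *Let $\mathcal X,\mathcal Z$ be nonempty closed convex subsets of Euclidean spaces. Let $F:\mathcal X\times\mathcal Z\to\mathbb R$ be continuous, strongly convex in its first argument and concave in its second. Suppose every $\zeta\in\mathcal Z$ has some $\chi\in\mathcal X$ with $F(\chi,\zeta)\le D$. Then a single $\chi$ works for all $\zeta$.*

*Proof.* Let $Q$ be the convex hull of finitely many points of $\mathcal Z$. Since $Q$ is compact, Sion's theorem [15] gives $\inf_{\mathcal X}\max_QF=\sup_Q\inf_{\mathcal X}F\le D$. The infimum on the left is attained by coercivity. Hence the compact sets $\{\chi:F(\chi,\zeta)\le D\}$ have the finite intersection property, so they have a common point. ∎

## B Proof of Theorem 1: the upper bound

If the learner knew the offline trajectory, it could track it using (5). We remove this knowledge with Lemma 2. The obstacle is that the expression inside $G_t$ need not be concave in the adversary's variables, so we first replace it by a majorant.

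**Lemma 3.** *Let $h$ be a shape, $a>-m$ and $\kappa=K(\gamma,a)$. There are a space $\mathcal G$, equal to $\{0\}$ or $\mathbb R^d$, and a continuous function $\Gamma(r,s,g,g')$ on $\mathbb R^d\times\mathbb R^d\times\mathcal G\times\mathcal G$ such that:*

1. *$h(r)-\gamma h(s)\le\sup_g\Gamma(r,s,g,g')$ for all $r,s,g'$;*
2. *$\Gamma(r,s,g,g)\le\frac{\beta l}2\|r-s\|^2$;*
3. *for fixed $(s,g)$, $\Gamma$ is a convex function of $r$ plus a strongly convex function of $g'$;*
4. *for fixed $g'$, $\Gamma-\frac\kappa2\|r\|^2-\frac{\gamma a}2\|r-s\|^2$ is concave in $(r,s,g)$.*

*Proof.* We use repeatedly that a nonpositive quadratic form is concave.

*Branch 1.* Take $\mathcal G=\{0\}$ and $\Gamma=h(r)-\gamma h(s)$. Properties 1 and 3 are immediate, and property 2 is Lemma 1(c). The function in property 4 is the sum of the concave function
$$\big(h(r)-\tfrac l2\|r\|^2\big)-\gamma\big(h(s)-\tfrac m2\|s\|^2\big)$$
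and the form $\frac\gamma2\big(\mu(a,m)\|r\|^2-m\|s\|^2-a\|r-s\|^2\big)$. This form is nonpositive by Lemma 1(a).

*Branch 2.* Put $\theta=\gamma a/(a+l)\in(0,1)$, so that $\kappa=l(1-\theta)$. The function $\psi=h^*-\frac1{2l}\|\cdot\|^2$ is finite and convex, and $\psi(0)=-h(0)\le0$. Take $\mathcal G=\mathbb R^d$, write $\pi=\theta g+(1-\theta)g'$, and set
$$\Gamma=\langle g,r\rangle-\frac{\|g\|^2}{2l}-\langle\pi,s\rangle+\frac{\|\pi\|^2}{2\gamma l}+(1-\theta)\big(\psi(g')-\psi(g)\big).$$
Property 3 is clear.

For property 1, choose $g=\nabla h(r)$, so that $h(r)=\langle g,r\rangle-\frac1{2l}\|g\|^2-\psi(g)$. The Fenchel–Young inequality at $\pi/\gamma$ gives
$$\gamma h(s)\ge\langle\pi,s\rangle-\frac{\|\pi\|^2}{2\gamma l}-\gamma\psi(\pi/\gamma).$$
Convexity and $\psi(0)\le0$ give $\gamma\psi(\pi/\gamma)\le\psi(\pi)\le\theta\psi(g)+(1-\theta)\psi(g')$. Subtracting proves property 1.

For property 2, note that
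$$\Gamma(r,s,g,g)=\langle g,r-s\rangle-\frac{\|g\|^2}{2\beta l}\le\frac{\beta l}2\|r-s\|^2.$$

The function in property 4 is the sum of an affine function, the concave function $-(1-\theta)\psi(g)$, and the form
$$\Big[(1-\theta)\langle g,r\rangle-\frac\kappa2\|r\|^2\Big]+\Big[\theta\langle g,r-s\rangle-\frac{\gamma a}2\|r-s\|^2\Big]-\frac{1-\theta^2/\gamma}{2l}\|g\|^2 .$$
The first bracket is at most $\frac{1-\theta}{2l}\|g\|^2$. The second is at most $\frac{\theta^2}{2\gamma a}\|g\|^2=\frac{\theta(1-\theta/\gamma)}{2l}\|g\|^2$. So the form is nonpositive.

*Branch 3.* Take $\mathcal G=\{0\}$ and
$$\Gamma=\tfrac m2\|r\|^2-\tfrac{\gamma m}2\|s\|^2+\tfrac{\beta(l-m)}2\|r-s\|^2.$$
Property 1 is Lemma 1(c) for $h-\frac m2\|\cdot\|^2$. Property 2 is Lemma 1(c) for $\frac m2\|\cdot\|^2$, and property 3 is clear. With $b=a-\frac{l-m}{\gamma-1}>0$, the function in property 4 equals
$$\tfrac\gamma2\big(\mu(b,m)\|r\|^2-m\|s\|^2-b\|r-s\|^2\big),$$
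which is nonpositive by Lemma 1(a). ∎

We now analyze Algorithm 1. Let $a=a(\gamma)>-m$ and $\kappa=K(\gamma,a)$. The supremum defining $a(\gamma)$ is attained, so
$$\gamma S\succeq\beta P+\gamma aBB^\top,\qquad\text{and in particular}\qquad\gamma S_+\succeq\beta P. \tag{6}$$

**Step 1: curvature of the work function.** We claim that $V_t^--\frac12\|\cdot\|_S^2$ and $V_t-\frac12\|\cdot\|_{S_+}^2$ are finite and convex. This holds for $V_0$.

Suppose it holds for $V_{t-1}$. The map $(x',u')\mapsto Ax'+Bu'$ is onto and $V_{t-1}$ is strongly convex, so the minimum defining $V_t^-$ is attained. By (4), the function
$$V_{t-1}(x')+\tfrac12\|u'\|^2-\tfrac12\|Ax'+Bu'\|_S^2$$
is jointly convex. Minimizing it subject to $Ax'+Bu'=x$ proves the claim for $V_t^-$. Adding $f_t(B^\top x)$ proves it for $V_t$.

**Step 2: a potential.** Define
$$\Phi_t=\sup_x\Big\{\tfrac\beta2\|x_t-x\|_P^2-\gamma V_t(x)\Big\}.$$
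By (6), $\Phi_0=0$. We show by induction that $G_t(u_t,\tilde v_t)\le\Phi_{t-1}<\infty$.

Take $\Gamma$ from Lemma 3 for $h_t$, and let
$$F=\tfrac12\|u\|^2+\Gamma\big(y(u)-v,\,B^\top x-v,\,g,\,g'\big)-\gamma V_t^-(x)+\tfrac\beta2\|x(u)-x\|_P^2-\tfrac\kappa2\|v-\tilde v\|^2 .$$
The learner controls $(u,g')$, and also $\tilde v\in\Omega_t$ if $\kappa<0$. The adversary controls $(x,v,g)$ with $v\in U_t$. By property 3, $F$ is strongly convex in the learner's variables.

To check concavity in the adversary's variables, write $r=y(u)-v$ and $s=B^\top x-v$, so that $r-s=B^\top(x(u)-x)$. Then $F-\frac12\|u\|^2$ is the sum of three terms:

- $\Gamma-\frac\kappa2\|r\|^2-\frac{\gamma a}2\|r-s\|^2$, which is concave by property 4;
- $\frac\kappa2\big(\|y(u)-v\|^2-\|v-\tilde v\|^2\big)$, which is affine in $v$;
- $\frac\beta2\|x(u)-x\|_P^2+\frac{\gamma a}2\|B^\top(x(u)-x)\|^2-\gamma V_t^-(x)$, which is concave by (6) and Step 1.

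**Step 3: answering a known adversary.** Fix $(x,v,g)$, and let $(x',u')$ attain $V_t^-(x)$. Put $\delta=x_{t-1}-x'$. Let $w$ attain the minimum in (5) at $\delta$, and put $\delta^+=A\delta+Bw$.

The learner answers with $u=u'+w$ and $g'=g$, and with $\tilde v=v$ if $\kappa<0$. Then $x(u)-x=\delta^+$, and the last term of $F$ is nonpositive. Lemma 1(c) gives $\frac12\|u\|^2-\frac\gamma2\|u'\|^2\le\frac\beta2\|w\|^2$. Together with property 2, this yields
$$F\le\tfrac\beta2\big(\|w\|^2+l\|B^\top\delta^+\|^2+\|\delta^+\|_P^2\big)-\gamma V_{t-1}(x')=\tfrac\beta2\|\delta\|_P^2-\gamma V_{t-1}(x')\le\Phi_{t-1}.$$

**Step 4: conclusion.** By Lemma 2, one choice of the learner's variables gives $F\le\Phi_{t-1}$ against every $(x,v,g)$. By property 1, this choice has $G_t\le\Phi_{t-1}$. The function $G_t$ is lower semicontinuous and coercive in the variables being minimized. So the algorithm's minimizer exists and satisfies the same bound.

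Setting $v=v_t$ in $G_t$ gives
$$f_t(y_t)+\tfrac12\|u_t\|^2+\Phi_t\le\Phi_{t-1}+\tfrac\kappa2\|v_t-\tilde v_t\|^2 .$$
In particular $\Phi_t<\infty$, which completes the induction. Summing over $t$ gives $\mathrm{cost}(ALG)+\Phi_T\le\kappa E$.

Finally, following the offline optimum through the recursion for $V_t$ shows that $\min V_T\le\mathrm{cost}(OPT)$. Hence $\Phi_T\ge-\gamma\,\mathrm{cost}(OPT)$, and (1) follows. ∎

## C Proof of Theorem 1: the lower bound

The hard instance has a quiet prefix, one round with an unknown minimizer, and a steep tail. We first construct the shape for the middle round.

**Lemma 4.** *Let $a>-m$ and $\xi\in\mathbb R^d$. There are a shape $h$ with $h(0)=0$ and a vector $\nu$ such that*
$$h(-\nu)-\gamma h(\xi-\nu)=\tfrac12K(\gamma,a)\|\nu\|^2+\tfrac{\gamma a}2\|\xi\|^2 .$$
*If $a<l/(\gamma-1)$, then also $h(\rho z)=\rho^2h(z)$ for all $\rho\ge0$.*

*Proof.* Write $\xi=-\|\xi\|e$ for a unit vector $e$. For $\tau\ge0$, the function
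$$h(z)=\tfrac m2\|z\|^2+\tfrac{l-m}2\big(\max\{\langle e,z\rangle-\tau,0\}\big)^2$$
is a shape. We specify $\tau$, $r=-\nu$ and $s=\xi-\nu$.

In branch 1 let $q=m$, and in branch 2 let $q=l$. Take
$$\tau=0,\qquad r=(1+a/q)\|\xi\|e,\qquad s=(a/q)\|\xi\|e.$$
Then $h(r)=\frac l2\|r\|^2$ and $h(s)=\frac q2\|s\|^2$. The claim is now the equality case of Lemma 1(a).

In branch 3 let $b=a-\frac{l-m}{\gamma-1}\ge\frac m{\gamma-1}$. Take
$$\tau=(1+b/m-\beta)\|\xi\|\ge0,\qquad r=(1+b/m)\|\xi\|e,\qquad s=(b/m)\|\xi\|e.$$
The second term of $h$ contributes
$$\tfrac{l-m}2\big(\beta^2-\gamma(\beta-1)^2\big)\|\xi\|^2=\tfrac\gamma2(a-b)\|\xi\|^2$$
to $h(r)-\gamma h(s)$. By the equality case of Lemma 1(a), the first term contributes $\frac12K(\gamma,a)\|r\|^2+\frac{\gamma b}2\|\xi\|^2$. ∎

Suppose an algorithm achieves $(\gamma,\kappa)$ with $\kappa<\kappa^*(\gamma)$. After subtracting the trajectory with zero switching cost, we may assume $x_0=0$.

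**The instance.** Choose $a'>\max\{a(\gamma),-m\}$ with $K(\gamma,a')>\kappa$. If $\kappa^*(\gamma)>0$, we can and do also require $a'<l/(\gamma-1)$.

Since $a'>a(\gamma)$, some state $x$ satisfies
$$\|x\|_S^2-\frac{\|x\|_P^2}{\gamma-1}<a'\|\xi\|^2,\qquad\text{where }\xi=B^\top x.$$
By the definitions of $S$ and $P$, there are integers $n,k$ and a trajectory $z_1,\dots,z_n$ from state $0$ to state $x$, with controls $u_t^z$, such that
$$\Sigma-\frac{\|x\|_{P_k}^2}{\gamma-1}<a'\|\xi\|^2,\qquad\text{where }\Sigma=\sum_{t\le n}\|u^z_t\|^2+m\sum_{t<n}\|z_t\|^2. \tag{7}$$

Take $h$ and $\nu$ from Lemma 4 for $(a',\xi)$. For $\rho\ge0$, define the instance $\mathcal I(\rho)$ as follows.

| Rounds | $h_t$ | $v_t$ | $\Omega_t$ |
|---|---|---|---|
| $t<n$ | $\frac m2\lVert\cdot\rVert^2$ | $0$ | $\{0\}$ |
| $t=n$ | $h$ | $\rho\nu$ | $\mathbb R^d$ |
| $n<t\le n+k$ | $\frac l2\lVert\cdot\rVert^2$ | $\rho\beta B^\top A^{t-n}x$ | $\{v_t\}$ |

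The tail targets form the trajectory with zero controls from the state $\rho\beta x$. So the least tail cost from a state $x'$ is $\frac12\|x'-\rho\beta x\|_{P_k}^2$. In particular,
$$\mathrm{cost}(ALG)\ge h(y_n-\rho\nu)+\tfrac12\|x_n-\rho\beta x\|_{P_k}^2,\qquad E=\tfrac12\|\rho\nu-\tilde v_n\|^2. \tag{8}$$
The algorithm's outputs through round $n$ do not depend on $\rho$.

Define
$$J=h(-\nu)+\tfrac{\beta^2}2\|x\|_{P_k}^2,\qquad J^*=\tfrac12\Sigma+h(\xi-\nu)+\tfrac{(\beta-1)^2}2\|x\|_{P_k}^2 .$$
Following $z$ and then continuing optimally shows that $\mathrm{cost}(OPT)\le J^*$ on $\mathcal I(1)$. By Lemma 4 and (7),
$$J-\gamma J^*=\tfrac12K(\gamma,a')\|\nu\|^2+\tfrac\gamma2\Big(a'\|\xi\|^2-\Sigma+\frac{\|x\|_{P_k}^2}{\gamma-1}\Big)>\tfrac\kappa2\|\nu\|^2. \tag{9}$$

**If $\kappa^*(\gamma)>0$.** The shape $h$ is homogeneous, so $\mathrm{cost}(OPT)\le\rho^2J^*$ on $\mathcal I(\rho)$. Insert this and (8) into (1), divide by $\rho^2$, and let $\rho\to\infty$. The result is $J\le\gamma J^*+\frac\kappa2\|\nu\|^2$, which contradicts (9).

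**If $\kappa^*(\gamma)\le0$.** Now $\kappa<0$. On $\mathcal I(0)$ the offline cost is zero, so (1) forces $x_n=0$ and $\tilde v_n=0$. On $\mathcal I(1)$, (1) and (8) then give $J\le\gamma J^*+\frac\kappa2\|\nu\|^2$, which again contradicts (9). ∎

## D Proof of Theorem 2

We compare $S$ and $P$ with a weighted sum of squares, using the weights from the proof of [1, Theorem 1]. Choose $\omega_i\ge\|C_i\|/\alpha$ with $\sum_{i=1}^p\omega_i=1$. For a sequence $y$, put
$$\bar y_t=\sum_{i=1}^pC_iy_{t-i},\qquad N(x_t)=\sum_{i=0}^{p-1}\Big(\sum_{j>i}\omega_j\Big)\|y_{t-i}\|^2\ \ge\|y_t\|^2 .$$
Jensen's inequality gives $\|\bar y_t\|^2\le\alpha^2\sum_i\omega_i\|y_{t-i}\|^2$. Therefore
$$N(x_t)-N(x_{t-1})\le\|y_t\|^2-\|\bar y_t\|^2/\alpha^2. \tag{10}$$
By Lemma 1(a) and (3), all vectors $z,z'$ satisfy
$$\|z-z'\|^2\ge\sigma\|z\|^2-(\sigma+m)\|z'\|^2/\alpha^2. \tag{11}$$

*The past.* By (10) and (11),
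$$\|u_t\|^2+m\|y_t\|^2\ge(\sigma+m)\big(N(x_t)-N(x_{t-1})\big).$$
Summing over a finitely supported past gives $\|x\|_{S_+}^2\ge(\sigma+m)N(x)$.

*The future.* Use the policy $y_t=\bar y_t/(1+R)$. By (3), it has $\|u_t\|^2+R\|y_t\|^2=(R-l)\|\bar y_t\|^2/\alpha^2$. Then (10) gives
$$\|u_t\|^2+l\|y_t\|^2\le(R-l)\big(N(x_{t-1})-N(x_t)\big).$$
Summing gives $\|x\|_P^2\le(R-l)N(x)$.

Let $\bar a=\sigma-\frac{R-l}{\gamma-1}$. If $\bar a\le-m$, the inequality in the theorem is trivial. Otherwise,
$$\|x\|_{S_+}^2-\frac{\|x\|_P^2}{\gamma-1}\ge(\bar a+m)N(x)\ge(\bar a+m)\|B^\top x\|^2.$$
Thus $a(\gamma)\ge\bar a$, and $\kappa^*(\gamma)\le\bar\kappa(\gamma)$ by the monotonicity of $K$.

For $p=1$ and $C_1=\alpha I$, the coordinates decouple, so $S=s_0I$ and $P=p_0I$. Inequality (4) gives $s_0\le(s_0+m)/(s_0+m+\alpha^2)$, hence $s_0\le\sigma$. Equation (5) gives $p_0=\alpha^2(l+p_0)/(1+l+p_0)$, hence $p_0=R-l$. So $a(\gamma)\le\bar a$, which proves equality. ∎

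## E Proof of Theorem 3

We bound the cost of $\hat y$ and then the distance from $y$ to $\hat y$. Write $O=\mathrm{cost}(OPT)$, $L=l-m$, $\varepsilon=1/\gamma_0$ and $\phi_t=h_t-\frac m2\|\cdot\|^2$.

We need three consequences of (3):
$$\gamma_0\sigma(1+R)=\sigma+R,\qquad m+\varepsilon L=\sigma R,\qquad l+(1+\alpha)^2\le4(1+R). \tag{12}$$

- The first holds because $(\gamma_0-1)(1+R)=\alpha^2R/(\sigma+m)=R(1/\sigma-1)$.
- For the second, use $\sigma^2-m=\sigma(1-\alpha^2-m)$ and $l(1+R)=R^2+(1-\alpha^2)R$. These give $(\sigma R-m)(\sigma+R)=\sigma L(1+R)$, and the first identity finishes the computation.
- For the third, $l+(1+\alpha)^2=(1+R+\alpha)^2/(1+R)$. Moreover $l>0$ forces $\alpha^2<1+R$, so $\alpha<1+R$.

**Step 1: the auxiliary sequence.** Let $r_t=\hat y_t-v_t$ and $g_t=\nabla\phi_t(r_t)$, and let $\hat u_t$ be the controls of $\hat y$. Optimality of $\hat y_t$ means
$$mr_t+\varepsilon g_t+\sigma\hat u_t=0. \tag{13}$$
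Let $y^*$ be the offline optimum, with controls $u_t^*$. Put $\delta_t=y_t^*-\hat y_t$ and $\bar\delta_t=\sum_iC_i\delta_{t-i}$.

Average the two inequalities of Lemma 1(b) for $\phi_t$, with weights $1-\varepsilon$ and $\varepsilon$, at $s=r_t+\delta_t$ and $r=r_t$. Since $(1-\varepsilon)\|g\|^2+\varepsilon\|g-g_t\|^2\ge\varepsilon(1-\varepsilon)\|g_t\|^2$ for every $g$, we obtain
$$f_t(y_t^*)\ge h_t^\flat(r_t)+\langle mr_t+\varepsilon g_t,\delta_t\rangle+\tfrac m2\|\delta_t\|^2+\tfrac{\varepsilon(1-\varepsilon)}{2L}\|g_t\|^2.$$
Since $u_t^*=\hat u_t+\delta_t-\bar\delta_t$, inequality (11) gives
$$\tfrac12\|u_t^*\|^2\ge\tfrac\sigma2\|\hat u_t+\delta_t\|^2-\tfrac{\sigma+m}{2\alpha^2}\|\bar\delta_t\|^2.$$
Add these two bounds and sum over $t$. The terms linear in $\delta_t$ cancel by (13). The quadratic terms in $\delta$ have a nonnegative sum by (10), because $\delta_t=0$ for $t\le0$. Hence
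$$O\ge\sum_tD_t,\qquad D_t:=\Psi_t(v_t)+\tfrac{\varepsilon(1-\varepsilon)}{2L}\|g_t\|^2. \tag{14}$$

Expanding the definition of $D_t$ gives
$$\gamma_0D_t=h_t(r_t)+\tfrac{\gamma_0\sigma}2\|\hat u_t\|^2+\tfrac{\gamma_0-1}2\Big(m\|r_t\|^2+\tfrac\varepsilon L\|g_t\|^2\Big).$$
By (13) and Cauchy–Schwarz, the last parenthesis is at least $\sigma^2\|\hat u_t\|^2/(m+\varepsilon L)=\sigma\|\hat u_t\|^2/R$. By (12), $\gamma_0\sigma+(\gamma_0-1)\sigma/R=1$. Therefore $\gamma_0D_t\ge h_t(r_t)+\frac12\|\hat u_t\|^2$, and so $\mathrm{cost}(\hat y)\le\gamma_0O$.

**Step 2: the deviation.** Let $\Delta_t=y_t-\hat y_t$. Up to a reflection and a translation, $\Psi_t$ is the infimal convolution of the $\sigma R$-smooth function $h_t^\flat$ with $\frac\sigma2\|\cdot\|^2$. Conjugates add under infimal convolution, so $\Psi_t$ is strongly convex and $\frac{\sigma R}{1+R}$-smooth. Its gradient is $\sigma\big(Y_t(v)-\sum_iC_i\hat y_{t-i}\big)$. Thus
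$$\sigma\Delta_t=\nabla\Psi_t(\tilde v_t)-\nabla\Psi_t(v_t),\qquad\text{and so}\qquad\|\Delta_t\|\le\tfrac R{1+R}\|v_t-\tilde v_t\|.$$
Also $\Psi_t(\tilde v_t)\ge0$, and $\langle\nabla\Psi_t(\tilde v_t),v_t-\tilde v_t\rangle\ge0$ by the choice of $\tilde v_t$. Lemma 1(b) therefore gives $\Psi_t(v_t)\ge\frac{\sigma(1+R)}{2R}\|\Delta_t\|^2$. Combining these bounds with (14),
$$\tfrac{1+R}2\sum_t\|\Delta_t\|^2\le M:=R\min\{E,O/\sigma\}.$$

The controls of $y$ and $\hat y$ differ by a sequence whose $\ell_2$ norm is at most $1+\alpha$ times that of $\Delta$. Apply Lemma 1(c) to each cost term. For every $\gamma'>1$,
$$\mathrm{cost}(ALG)\le\gamma'\,\mathrm{cost}(\hat y)+\frac{\gamma'}{\gamma'-1}\cdot\frac{l+(1+\alpha)^2}2\sum_t\|\Delta_t\|^2\le\gamma'\gamma_0O+\frac{4\gamma'M}{\gamma'-1}.$$
The infimum over $\gamma'$ is $(\sqrt{\gamma_0O}+2\sqrt M)^2$. This proves the first claim.

**Step 3: comparison with the curve.** Let $\gamma\in(\gamma_0,\gamma_\infty]$ and $\bar a=\sigma-\frac{R-l}{\gamma-1}$, so that $-m<\bar a\le l/(\gamma-1)$. Since $\mu(\bar a,m)\le\mu(\bar a,l)$, we have $\bar\kappa(\gamma)\ge l-\gamma\mu(\bar a,l)$.

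For real $\zeta$, Lemma 1 gives
$$\mu(\bar a,l)\le l(1-\zeta)^2+\bar a\zeta^2,\qquad\beta\zeta^2\ge1-\gamma(1-\zeta)^2.$$
Using $\gamma\bar a=\gamma\sigma-\beta(R-l)$ and taking $\zeta=R/(R+\sigma)$, we get
$$\bar\kappa(\gamma)\ge R-\gamma\big(R(1-\zeta)^2+\sigma\zeta^2\big)=R(1-\gamma/\gamma_\infty).$$
So $\gamma O+\bar\kappa(\gamma)E$ is at least a convex combination of $\gamma_\infty O$ and $RE$, and hence at least $M$. It is also at least $\gamma_0O$. The second claim follows because $(1+2)^2=9$. ∎

## F Proofs of Corollary 1 and Proposition 1

**Corollary 1.** By Jung's theorem, a set of diameter $\epsilon$ in Euclidean space lies in a ball of radius $\epsilon/\sqrt2$. Use the center of the smallest ball containing $\Omega_t$ as the estimate, or any estimate if $\Omega_t$ is unbounded. Then $E\le\frac14\sum_t\epsilon_t^2$, which gives the upper bound.

Replacing $C_i$ by $I_N\otimes C_i$ replaces $S$ and $P$ by $N$ copies of themselves, so $a(\gamma)$ is unchanged. Suppose a constant $\kappa/4$ with $\kappa<\kappa^*(\gamma)$ were possible for every $N$.

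Use the construction of Appendix C in $N\ge2$ blocks, adding the shapes across blocks. In instance $j$, block $j$ receives the targets of $\mathcal I(1)$ and the other blocks those of $\mathcal I(0)$. Let $\Omega_n$ be the convex hull of the $N$ possible minimizers. Its diameter is $\sqrt2\|\nu\|$, and all other estimation sets are singletons.

The assumed guarantee bounds the algorithm's cost by $J'=\gamma J^*+\frac\kappa2\|\nu\|^2$ in each instance. Its decisions through round $n$ do not depend on $j$. So some block $j$ has switching cost at most $J'/N$ through round $n$, and the state of that block at time $n$ has norm $O(N^{-1/2})$.

By the first inequality in (8), this block alone costs at least $J-o(1)$ in instance $j$, as $N\to\infty$. But $J>J'$ by (9), a contradiction. ∎

**Proposition 1.** Let $a=a(\gamma)>-m$, and take $\mathcal G=\{0\}$ and $\Gamma=h(r)-\gamma h(s)$. Properties 1–3 of Lemma 3 hold as in branch 1.

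In an eigenbasis of the Hessian of $h$, Lemma 1(a) shows that property 4 holds whenever $\kappa\ge q-\gamma\mu(a,q)$ for every eigenvalue $q$. The right side equals $q-\gamma a+\gamma a^2/(a+q)$, which is convex in $q$. Its maximum over $[m,l]$ is therefore $\kappa^{\mathrm q}(\gamma)$, and Appendix B applies with this value of $\kappa$.

Conversely, let $\kappa<\kappa^{\mathrm q}(\gamma)$, where the latter may be infinite. Choose $a'>\max\{a(\gamma),-m\}$ and $q\in\{m,l\}$ with $q-\gamma\mu(a',q)>\kappa$. The shape $h=\frac q2\|\cdot\|^2$ and the vector $\nu=(1+a'/q)\xi$ satisfy the identity of Lemma 4 with $q-\gamma\mu(a',q)$ in place of $K(\gamma,a')$. This shape is homogeneous, so the scaling argument of Appendix C applies for either sign of $\kappa$. ∎

## G Implementing Algorithm 1 with bounded memory

The proof in Appendix B uses only the inequality $G_t(u_t,\tilde v_t)\le\Phi_{t-1}$. The learner may therefore solve the convex–concave problem $\min\sup F$ instead of minimizing $G_t$.

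The function $V_t$ can also be compressed after each round, in the manner of an estimate sequence [14]. By the definition of $\Phi_t$,
$$\gamma V_t(x)-\tfrac\gamma2\|x\|_{S_+}^2\ \ge\ \tfrac\beta2\|x_t-x\|_P^2-\tfrac\gamma2\|x\|_{S_+}^2-\Phi_t\qquad\text{for all }x.$$
The left side is convex, the right side is concave by (6), and both are finite. By the separation theorem, some affine function $\gamma\ell$ lies between them.

Replace $V_t$ by $\ell+\frac12\|\cdot\|_{S_+}^2$. This keeps the curvature property of Step 1 in Appendix B and increases neither $V_t$ nor $\Phi_t$, so the guarantee is unchanged. Apart from fixed matrices, the algorithm then carries only $O(pd)$ numbers from one round to the next.
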